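\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A finite Gearhart-Koshy window can square the number of Kaczmarz cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized Gearhart-Koshy acceleration minimizes the error of the cyclic
Kaczmarz method over the affine hull of the last $\ell$ iterates and the result
of one further cycle. No single step is worse than a plain cycle from the same
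point. We determine how much worse the rate of convergence can be.

Consider consistent systems of full column rank with at most $m$ rows on which
$N$ plain cycles halve every error. For $\ell=1$ and for unlimited memory, the
accelerated method needs $O(N)$ cycles per halving. For every fixed $\ell\ge2$
and all sufficiently large $N$ and $m$, we prove that the worst case is of exact
order $N\min\{N,m^2\}$.

The slow runs use specially constructed systems and right-hand sides, and in
exact arithmetic they remain slow forever. If the number of rows is not
restricted, a window of length $\Omega(N)$ is necessary to limit the slowdown to
a constant factor.
\end{abstract}

\section{Introduction}

The Kaczmarz method solves a consistent linear system by projecting cyclically
onto the hyperplanes given by its rows. Gearhart and Koshy \cite{GK} and Tam
\cite{Tam} combined such cycles with a line-search that minimizes the distance
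to the solution. Rieger \cite{Rieger} replaced the line by the affine hull of a
sliding window of $\ell$ iterates and the result of one cycle. He showed that the
minimizer is computable at a cost linear in $\ell$, and he observed large gains
on tomography problems.

\medskip

The known upper bounds suggest that a window can do no harm. Hegland and Rieger
\cite{HR} identified the method with unlimited memory as an error-minimizing
Krylov method, so that it never falls behind the plain iteration. Wang, Sun, Han
and Xie \cite{WSHX} proved linear convergence for every $\ell$, with a one-step
factor that improves with $\ell$ and is at most the norm of the Kaczmarz
iteration matrix $T$. However, $T$ is in general not normal, and the plain method
can be much faster than $\|T\|$ indicates. Its actual speed is described by the
smallest $N$ with $\|T^N\|\le\frac12$.

\medskip

Several negative examples are known. By \cite[Example 3.24]{BDHP}, the
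line-search can fall behind plain cyclic projections. Dr\u{a}g\u{a}nescu and
Spinu \cite{DS} found normal matrices on which the closely related Orthomin
method gains nothing from a longer window, and Embree \cite{Embree} showed that
restarted GMRES can get worse when its restart length grows. Closest to our
question, Lerman and Zhang \cite[Theorem 5.3]{LZ} showed that Anderson
acceleration with memory one can have an asymptotic factor above the spectral
radius of the underlying contraction. We are not aware of a published result
that determines the size of the possible loss for the affine search.

\medskip

The present paper determines this loss for every fixed window. Suppose that the
system has full column rank and at most $m$ rows, and that $\|T^N\|\le\frac12$.
Then the affine search needs $O(N\min\{N,m^2\})$ cycles per halving of the error,
and only $O(N)$ if $\ell=1$ or $\ell=\infty$, see Theorem \ref{thm:upper}. Our
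main result, Theorem \ref{thm:main}, provides an absolute constant $c$ and, for
all $\ell\ge2$, $N\ge c\ell$ and $m\ge c\ell^2$, a system of this kind on which
the run from $x_0=0$ needs
\[\Omega\big(N\min\{N/\ell,\,m^2/\ell^2\}\big)\]
cycles per halving, however long it is continued. Thus storing one additional
iterate can turn $N$ cycles into order $N^2$ cycles, and $O(\sqrt N)$ rows
suffice for this. The comparison does not rely on a lucky start of the competing
methods. On the same system, the plain method, the line-search and the method
with unlimited memory are fast from \emph{every} initial point.

\medskip

The idea is the following. The matrix $T$ hardly damps the initial error, but it
slowly turns it into a second direction, where it is damped. The affine search
uses its memory to undo this turn, so that the error returns to its initial
direction again and again. Section \ref{sec:orbit} constructs such an orbit of
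period eight, Section \ref{sec:window} adapts it to longer windows, and Section
\ref{sec:kaczmarz} realizes it by hyperplane projections. All statements concern
the cyclic method in exact arithmetic. We make no claim about typical systems or
about the randomized method.

\section{Preliminaries}

Let $A=(a_1,\ldots,a_m)^T\in\R^{m\times n}$ have full column rank and, without
loss of generality, rows of norm one, and let $b=Ax^*$. A Kaczmarz cycle $P$
satisfies $P(x)-x^*=T_A(x-x^*)$ with
\[T_A:=(I-a_ma_m^T)\cdots(I-a_1a_1^T).\]
For a window length $\ell\in\{1,2,\ldots,\infty\}$, put $j_k:=\max\{k-\ell+1,0\}$.
By \cite[Theorems 10 and 14]{Rieger}, Algorithms 3 and 4 of that paper compute
\begin{equation}\label{method}
x_{k+1}=\argmin_{\xi\in\aff(x_{j_k},\ldots,x_k,P(x_k))}\|\xi-x^*\|.
\end{equation}
The case $\ell=1$ is the line-search. A run that reaches $x^*$ is continued by
$x_k=x^*$.

\medskip

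We will work with the errors, and with matrices that are not yet known to come
from a Kaczmarz cycle. For any sequence $(e_k)_{k\ge0}$, we write
$u_k:=e_k-e_{k+1}$.

\begin{definition}
Let $C$ be a real square matrix, and let $\gamma(x):=\ip{Cx}{x}$.
\begin{itemize}
\item[a)] A sequence $(e_k)_{k\ge0}$ is an $\ell$-orbit of $C$ if, for every $k$,
the point $e_{k+1}$ has minimal norm in $e_k+\spn(u_{j_k},\ldots,u_{k-1},Ce_k)$.
\item[b)] The matrix $C$ is $\kappa$-sectorial if $\gamma(x)>0$ for $x\neq0$ and
$|\ip{Cx}{z}|\le\kappa\sqrt{\gamma(x)\gamma(z)}$ for all $x$ and $z$.
\end{itemize}
\end{definition}

A sequence satisfies \eqref{method} if and only if the errors $e_k=x_k-x^*$ form
an $\ell$-orbit of $I-T_A$. The orbits of $C$ do not change when $C$ is multiplied
by a positive number. The following lemma allows us to recognize them.

\begin{lemma}\label{lem:criterion}
Assume that for all $k\ge0$, we have $\gamma(e_k)>0$,
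\[Ce_k\in\spn(u_{j_k},\ldots,u_k)\quad\text{and}\quad
e_{k+1}\perp u_{j_k},\ldots,u_k.\]
Then $(e_k)_k$ is an $\ell$-orbit of $C$.
\end{lemma}

\begin{proof}
The vector $e_k$ is orthogonal to $u_{j_k},\ldots,u_{k-1}$, but not to $Ce_k$.
Hence $Ce_k$ is not in the span of these vectors, and
\[\spn(u_{j_k},\ldots,u_{k-1},Ce_k)=\spn(u_{j_k},\ldots,u_k).\]
So $e_{k+1}=e_k-u_k$ lies in the search space and is orthogonal to all its
directions.
\end{proof}

Throughout, the constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ are
absolute, and $\one$ denotes the vector of ones.

\section{Upper bounds for line-search and affine search}

We first establish the bounds against which our examples will be measured.
Part c) is due to Hegland and Rieger. Inequality \eqref{kacz:sector} below is a
form of the known sectoriality of products of projections, see \cite{BS} and the
references therein.

\begin{theorem}\label{thm:upper}
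Let $\|T_A^N\|\le\frac12$, and let $e_k=x_k-x^*$ be the errors of the iteration
\eqref{method}. Then the following statements hold for all $k\ge0$.
\begin{itemize}
\item[a)] For every $\ell$, we have
\[\|e_{k+1}\|^2\le\Big(1-\frac1{16N\min\{N,m^2\}}\Big)\|e_k\|^2.\]
\item[b)] For $\ell=1$, we have $\|e_{k+22N}\|\le\frac12\|e_k\|$.
\item[c)] For $\ell=\infty$, we have $\|e_k\|\le2^{-\lfloor k/N\rfloor}\|e_0\|$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $T=T_A$ and $C=I-T$.

a) Let $e=e_k$. We have $\frac12\|e\|\le\|e-T^Ne\|\le N\|Ce\|$, and the
parallelogram law gives
\[\|e_{k+1}\|^2\le\|\tfrac12(e+Te)\|^2\le\|e\|^2-\tfrac14\|Ce\|^2
\le\Big(1-\frac1{16N^2}\Big)\|e\|^2.\]
For the second bound, let $r_j(z)a_j$ be the vector subtracted by the $j$-th
projection when $T$ is applied to $z$. Then $Cz=\sum_jr_j(z)a_j$, and the
Pythagorean theorem yields $\|r(z)\|^2=\|z\|^2-\|Tz\|^2$. Since
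$\ip{a_j}{z}=\sum_{i\le j}r_i(z)\ip{a_j}{a_i}$, we obtain
\begin{equation}\label{kacz:sector}
|\ip{Cx}{z}|\le\|r(x)\|_1\|r(z)\|_1\le m\|r(x)\|\,\|r(z)\|.
\end{equation}
As $\sum_j\|r(T^je)\|^2\le\|e\|^2$, it follows that
\[\tfrac12\|e\|^2\le\ip{e-T^Ne}{e}=\sum_{j<N}\ip{CT^je}{e}
\le m\sqrt N\,\|e\|\,\|r(e)\|.\]
Hence $\|e_{k+1}\|^2\le\|Te\|^2\le(1-\frac1{4Nm^2})\|e\|^2$.

b) The matrix $B:=\sum_{j\ge0}(T^j)^TT^j$ satisfies $\|B\|\le\frac43N$ and
$C^TB+BC=I+C^TBC$, so $2\ip{Bx}{Cx}\ge\|x\|^2$. The line-search takes steps
$u_i=s_iCe_i$ with $s_i\ge\frac12$, see \cite[Theorem 4]{Rieger}. Therefore
\[\ip{Be_{i+1}}{e_{i+1}}\le\ip{Be_i}{e_i}-\tfrac12\|e_i\|^2+\|B\|\,\|u_i\|^2.\]
We sum over $i\ge k$ and use $\|u_i\|^2=\|e_i\|^2-\|e_{i+1}\|^2$ to find
$\sum_{i\ge k}\|e_i\|^2\le\frac{16}3N\|e_k\|^2$. The norms are nonincreasing, so
$\|e_{k+22N}\|^2\le\frac{16}{66}\|e_k\|^2$.

c) By \cite[Theorem 11]{HR}, the error $e_k$ has minimal norm among all vectors
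$p(T)e_0$ with $\deg p\le k$ and $p(1)=1$. Take $p(t)=t^k$.
\end{proof}

\section{A slow orbit in dimension eight}\label{sec:orbit}

We prescribe the orbit first and fit the matrix to it afterwards. Slow runs of
other methods with memory are obtained from prescribed orthogonality relations
in \cite{KDG} and \cite{LZ}. The difficulty here is that the fitted matrix must
be a contraction whose powers decay much faster than the orbit.

\medskip

Up to scaling, the errors will visit the vertices of a small octagon. Consider
\[D:=\frac12\begin{pmatrix}1&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&1\end{pmatrix},
\qquad\Gamma:=\begin{pmatrix}I&-D\\-D&I\end{pmatrix},\]
with rows and columns numbered from zero. The eigenvalues of $D$ are $1$, $0$ and
$\pm1/\sqrt2$, so $\Gamma$ is positive semidefinite with kernel $\spn(\one)$. It
is thus the Gramian of unit vectors $v_0,\ldots,v_7$ whose only linear relation
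is $\sum_kv_k=0$. The points
\[w_0:=0,\qquad w_{k+1}:=w_k-v_k\]
form a closed polygon with eight distinct vertices, and we read the indices of
$v$ and $w$ modulo $8$. Any three consecutive $v_k$ are orthonormal, so
\begin{equation}\label{flat}
\|w_j-w_k\|^2=|j-k|\quad\text{whenever }|j-k|\le3.
\end{equation}
Define $K\in\R^{8\times8}$ by
\begin{equation}\label{K}
K_{jk}:=\ip{w_j-w_{k+1}}{v_k}
=\tfrac12\big(1+\|w_j-w_{k+1}\|^2-\|w_j-w_k\|^2\big).
\end{equation}
The second expression shows that $K\one=4\cdot\one$.

\medskip

The next lemma supplies the coefficients of the recurrence along the orbit. The
vector $\psi$ describes the direction into which the error will be turned.

\begin{lemma}\label{lem:octagon}
There exist an upper bidiagonal matrix $H\in\R^{8\times8}$ and a vector
$\psi\in\R^8$ such that, with $G:=KH$, the following statements hold.
\begin{itemize}
\item[a)] We have $\one^T\psi=0$ and $\psi^TK\psi>0$.
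\item[b)] We have $H\psi=-\frac14\one$, $G\psi=-\one$ and $G^T\psi=\one$.
\item[c)] The matrix $G+G^T$ is positive semidefinite with kernel $\spn(\psi)$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof, all indices are read modulo $8$. For small $\eps>0$, let
\[\psi:=(1,0,0,0,-1,0,0,0)^T+\frac\eps4(0,5,6,7,-12,-3,-2,-1)^T\]
and $\tau:=K^T\psi$. Then $\one^T\psi=0$, so $\tau_k=\ip{\sum_j\psi_jw_j}{v_k}$
and $\one^T\tau=0$. Since $w_0-w_4=v_0+\ldots+v_3$, we have
\[\tau=(1,1,1,1,-1,-1,-1,-1)^T+O(\eps).\]
In particular, $\psi^TK\psi=\tau^T\psi=2+O(\eps)$, which proves a).

\medskip

Define $J_0:=\psi_0$ and
\begin{equation}\label{J}
J_k:=J_{k-1}+\psi_k+\tfrac14\tau_{k-1},\quad k=1,\ldots,7.
\end{equation}
Because $\psi$ and $\tau$ have sum zero, identity \eqref{J} also holds for $k=0$.
Put
\[\alpha_k:=\frac{J_k}{\tau_k\psi_k},\qquad
\beta_k:=\frac{1-\alpha_k\tau_k}{\tau_{k-1}},\]
and let $H_{kk}:=\alpha_k$ and $H_{k-1,k}:=\beta_k$, all other entries being zero.
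As $\beta_0=0$, the matrix $H$ is upper bidiagonal. By the choice of $\beta_k$,
we have $G^T\psi=H^T\tau=\one$. By \eqref{J}, we have
\[(H\psi)_{k-1}=\alpha_{k-1}\psi_{k-1}+\beta_k\psi_k
=\frac{J_{k-1}+\psi_k-J_k}{\tau_{k-1}}=-\frac14,\]
and hence $G\psi=-\frac14K\one=-\one$. This proves b).

\medskip

Let $\Lambda:=\{1,2,3,5,6,7\}$. Recursion \eqref{J} gives
\[J=\tfrac14(4,5,6,7,4,3,2,1)^T+O(\eps).\]
Thus $\alpha_k=\eps^{-1}+O(1)$ and $\beta_k=-\eps^{-1}+O(1)$ for $k\in\Lambda$.
For these $k$ and all $j$, it follows that $G_{jk}=\eps^{-1}L_{jk}+O(1)$ with
\[L_{jk}:=K_{jk}-K_{j,k-1}=1+\ip{w_j-w_k}{v_k-v_{k-1}}.\]
Let $k\in\{1,2,3\}$. Since $v_0,\ldots,v_3$ are orthonormal, we have
$L_{jk}=\delta_{jk}$ for $0\le j\le4$. For $i\in\{1,2,3\}$, we then find
\[L_{4+i,k}=\sum_{h=0}^{i-1}(D_{hk}-D_{h,k-1})
=\begin{cases}-\frac12,&|i-k|=1,\\0,&\text{otherwise.}\end{cases}\]
The remaining columns follow, because $\Gamma$ is invariant under the index shift
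by $4$. Altogether, $L_{0k}=0$ for all $k\in\Lambda$, and
\[L_\Lambda:=(L_{jk})_{j,k\in\Lambda}=\begin{pmatrix}I&-F\\-F&I\end{pmatrix},
\qquad F=\frac12\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.\]
This matrix is positive definite, as $\|F\|=1/\sqrt2$. Furthermore, we have
$G_{j0}=K_{j0}/\tau_0$ and $K_{00}=1$. The principal submatrix of $G+G^T$ with
indices $\{0\}\cup\Lambda$ therefore has the form
\[\begin{pmatrix}2+O(\eps)&O(1)\\O(1)&2\eps^{-1}L_\Lambda+O(1)\end{pmatrix}.\]
A Schur complement shows that it is positive definite for small $\eps$. By b), we
have $(G+G^T)\psi=0$. Since $\psi_4\neq0$, every vector is the sum of a multiple
of $\psi$ and a vector supported in $\{0\}\cup\Lambda$, and c) follows.
\end{proof}

From now on, $H$ and $\psi$ are fixed, so their entries are absolute constants. In
the following proposition, $\theta$ is the size of the octagon, and $d$ is the
strength of an additional damping that leaves the orbit unchanged.

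\begin{proposition}\label{prop:base}
There is a constant $d_0\in(0,1]$ such that for all $0<\theta\le d\le d_0$, there
exist $C\in\R^{8\times8}$ and a sequence $(e_k)_{k\ge0}$ in $\R^8$ with the
following properties, where $T:=I-C$.
\begin{itemize}
\item[a)] We have $\ip{e_j}{e_k}=\exp(-\theta^2\max\{j,k\})$ for $|j-k|\le3$, and
$e_{k+8}=\exp(-4\theta^2)e_k$.
\item[b)] We have $Ce_0\in\spn(u_0)$, and $Ce_k\in\spn(u_{k-1},u_k)$ for $k\ge1$.
\item[c)] The matrix $C$ is $O(d^{-1/2})$-sectorial, and
$\|x\|^2-\|Tx\|^2\ge\gamma(x)$ for all $x$.
\item[d)] We have $\|T^k\|^2\lesssim d\,\theta^{-2}/(k+1)$ for all $k\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
The Gaussian kernel matrix of finitely many distinct points is positive definite,
see \cite[Chapter 6]{Wendland}. Hence there is a basis $e_0,\ldots,e_7$ of $\R^8$
with
\begin{equation}\label{gram}
\ip{e_j}{e_k}=\exp\big(-\tfrac12\theta^2(j+k+\|w_j-w_k\|^2)\big).
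\end{equation}
Setting $e_{k+8}:=\exp(-4\theta^2)e_k$ extends \eqref{gram} to all $j,k\ge0$, and
a) follows from \eqref{flat}. With an absolute constant $\mu\in(0,1]$ to be chosen
below, define $C:=\mu C_0$ by
\[C_0e_k:=\sum_{i=0}^7(H+dI)_{ik}u_i,\quad k=0,\ldots,7.\]
Since $H$ is upper bidiagonal, b) holds for $k\le7$, and by scaling for all $k$.

\medskip

We turn to c). Let $\xi$ and $\zeta$ be the coordinate vectors of $x$ and $z$ in
the basis $e_0,\ldots,e_7$, and write $|\cdot|$ for the Euclidean norm of
coordinates. Decompose $\xi=t\psi+\xi^\perp$ with $\xi^\perp\perp\psi$, and
likewise for $\zeta$. By \eqref{K} and \eqref{gram}, we have
$\ip{e_j}{u_i}=\theta^2K_{ji}+O(\theta^4)$ for $0\le i,j\le7$, so
\begin{equation}\label{form}
\ip{C_0x}{z}=\theta^2\,\zeta^T\big(G+dK+O(\theta^2)\big)\xi.
\end{equation}
Lemma \ref{lem:octagon} yields $\xi^TG\xi\gtrsim|\xi^\perp|^2$ and
$\xi^TK\xi\ge\frac12t^2\psi^TK\psi-O(|\xi^\perp|^2)$. Since $\theta^2\le d_0d$, a
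sufficiently small $d_0$ guarantees that
\begin{equation}\label{coercive}
\ip{C_0x}{x}\gtrsim\theta^2\big(|\xi^\perp|^2+d|\xi|^2\big).
\end{equation}
Because $\psi^TG\psi=0$, identity \eqref{form} also gives
\[|\ip{C_0x}{z}|\lesssim
\theta^2\big(|\xi^\perp||\zeta|+|\xi||\zeta^\perp|+d|\xi||\zeta|\big).\]
Together with \eqref{coercive}, this shows that $C_0$ and $C$ are
$O(d^{-1/2})$-sectorial.

Next, we have $(H+dI)\xi=-\frac t4\one+O(|\xi^\perp|+d|\xi|)$. By a), we have
$\|u_i\|\le\theta$ and $\|u_0+\ldots+u_7\|=\|e_0-e_8\|\le4\theta^2\le4\theta d$.
Therefore
\[\|C_0x\|^2\lesssim\theta^2\big(|\xi^\perp|+d|\xi|\big)^2\lesssim\ip{C_0x}{x}.\]
We fix $\mu$ so small that $\|Cx\|^2\le\gamma(x)$. Then
$\|x\|^2-\|Tx\|^2=2\gamma(x)-\|Cx\|^2\ge\gamma(x)$, which completes the proof of c).

\medskip

For d), we supplement the norm by a mixed term, a standard device in the theory
of hypocoercivity \cite{Villani}. Let $y:=\sum_k\psi_ke_k$, and consider
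\[f(x):=\ip{x}{e_0},\qquad g(x):=\ip{x}{y},\qquad\Phi(x):=f(x)g(x).\]
The entries \eqref{gram} with $j,k\le7$ equal $1+O(\theta^2)$, and $\one^T\psi=0$.
It follows that $\|y\|\lesssim\theta$, that $f(x)=\one^T\xi+O(\theta^2|\xi|)$ and
$g(x)=O(\theta^2|\xi|)$, and that
\begin{equation}\label{norm}
\|x\|^2\lesssim f(x)^2+\theta^2|\xi|^2,\qquad|\Phi(x)|\lesssim\theta\|x\|^2.
\end{equation}
By \eqref{form}, both $f(Cx)$ and $g(Cx)$ are $O(\theta^2|\xi|)$, and hence so is
$g(Tx)$. More precisely, the identity $\psi^TG=\one^T$ gives
\[g(Cx)=\mu\theta^2\big(f(x)+O(d|\xi|)\big).\]
Using $\theta\le d$ and Young's inequality, we conclude that
\begin{equation}\label{mixed}
\Phi(x)-\Phi(Tx)=f(x)g(Cx)+f(Cx)g(Tx)
\ge\tfrac12\mu\theta^2f(x)^2-O(d^2\theta^2|\xi|^2).
\end{equation}
Now let $\|x\|=1$, and let $\xi^{(k)}$ be the coordinate vector of $T^kx$. By c),
we have $\sum_k\gamma(T^kx)\le1$, so \eqref{coercive} yields
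$\sum_k\theta^2|\xi^{(k)}|^2\lesssim1/d$. Summing \eqref{mixed} along this
sequence, we obtain
\[\theta^2\sum_kf(T^kx)^2\lesssim\theta+d\le2d.\]
By \eqref{norm}, it follows that
$\sum_k\|T^kx\|^2\lesssim d\theta^{-2}+d^{-1}\le2d\theta^{-2}$. The terms of this
sum are nonincreasing, which implies d).
\end{proof}

\begin{remark}
By Lemma \ref{lem:criterion}, the sequence $(e_k)_k$ is both a $2$-orbit and a
$3$-orbit of $C$. For $d=\theta$, it needs order $\theta^{-2}$ steps per halving,
while the powers of $T$ need $O(\theta^{-1})$ steps.
\end{remark}

\section{Longer windows}\label{sec:window}

To defeat a longer window, we let $q$ copies of the orbit take their steps in
turn. A shift register enforces this behavior, and it slows down the orbit and
the powers of the matrix by the same factor $q$.

\begin{lemma}\label{lem:register}
In the situation of Proposition \ref{prop:base}, let $q\ge1$, and define
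$\tilde T$ and $\tilde C:=I-\tilde T$ on $(\R^8)^q$ by
\[\tilde T(x_1,\ldots,x_q):=(Tx_q,x_1,\ldots,x_{q-1}).\]
\begin{itemize}
\item[a)] There is a sequence $(\tilde e_k)_k$ with $\tilde e_0\neq0$ that is an
$\ell$-orbit of $\tilde C$ whenever $2q\le\ell\le3q$. It satisfies
$\tilde e_{k+8q}=\exp(-4\theta^2)\tilde e_k$ and
\[\|\tilde e_k\|\ge\exp\Big(-\frac{\theta^2k}{2q}\Big)\|\tilde e_0\|
\quad\forall\,k\ge0.\]
\item[b)] We have $\|\tilde T\|\le1$ and
$\|\tilde T^k\|^2\lesssim qd\,\theta^{-2}/(k+1)$ for all $k\ge0$.
\item[c)] The matrix $\tilde C$ is $O(d^{-1/2}+q)$-sectorial.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $\tilde T$ is a contraction, and $\tilde T^q$ applies $T$ to every
block. Hence $\|\tilde T^k\|\le\|T^{\lfloor k/q\rfloor}\|$, and b) follows from
Proposition \ref{prop:base}d).

\medskip

For c), Proposition \ref{prop:base}c) gives
\[2\ip{\tilde Cx}{x}=\|\tilde Cx\|^2+\|x\|^2-\|\tilde Tx\|^2
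\ge\|\tilde Cx\|^2+\gamma(x_q).\]
The right-hand side vanishes only if all blocks of $x$ are equal and $x_q=0$. The
blocks of $\tilde Cx$ add up to $Cx_q$, and
$\|z_i-z_q\|\le\sqrt q\,\|\tilde Cz\|$ for all $z$ and $i$. Therefore
\[|\ip{\tilde Cx}{z}|
=\Big|\ip{Cx_q}{z_q}+\sum_{i=1}^q\ip{(\tilde Cx)_i}{z_i-z_q}\Big|
\le|\ip{Cx_q}{z_q}|+q\|\tilde Cx\|\,\|\tilde Cz\|,\]
and c) follows from the sectoriality of $C$.

\medskip

For a), write $k=qt+j$ with $0\le j<q$, and put
\[\tilde e_k:=(\underbrace{e_{t+1},\ldots,e_{t+1}}_{j},
\underbrace{e_t,\ldots,e_t}_{q-j}).\]
If $\iota_i$ denotes the embedding into the $i$-th block, then
$\tilde u_k=\iota_{j+1}u_t$ and
\[\tilde C\tilde e_k=\tilde u_k+\iota_1(Ce_t-u_t).\]
By Proposition \ref{prop:base}b), this vector is a combination of $\tilde u_k$,
$\tilde u_{qt}$ and, if $t\ge1$, of $\tilde u_{q(t-1)}$. These indices lie in
$\{j_k,\ldots,k\}$, because $k-q(t-1)\le2q-1\le\ell-1$.

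For $1\le h\le3q$, block $j+1$ of $\tilde e_{k+h}$ is one of the vectors
$e_{t+1}$, $e_{t+2}$ and $e_{t+3}$. They are orthogonal to $u_t$ by Proposition
\ref{prop:base}a). Hence $\tilde e_{k+h}\perp\tilde u_k$ for $1\le h\le\ell$, and
Lemma \ref{lem:criterion} shows that $(\tilde e_k)_k$ is an $\ell$-orbit. The
scaling identity is inherited from $(e_k)_k$, and convexity of the exponential
yields
\[\|\tilde e_k\|^2=j\exp(-\theta^2(t+1))+(q-j)\exp(-\theta^2t)
\ge q\exp(-\theta^2k/q).\qedhere\]
\end{proof}

\section{Application to the Kaczmarz method}\label{sec:kaczmarz}

It remains to produce the matrix $\tilde C$, up to a scalar factor, by a Kaczmarz
cycle. Factorizations of contractions into orthogonal projections are studied in
\cite{Oikhberg}. We need a version in which the number of factors is linear in
the sector constant, matching \eqref{kacz:sector}.

\begin{lemma}\label{lem:realize}
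There is an absolute constant $\eta\in(0,1)$ with the following property. Let
$C\in\R^{\nu\times\nu}$ be $\kappa$-sectorial with $\|I-C\|\le1$. Then there is a
matrix $A$ of full column rank with $O(\kappa\nu)$ rows and $n\ge\nu$ columns
such that $T_A$ maps $\R^n$ into $\R^\nu\times\{0\}$ and acts as $I-\eta C$ on
this subspace.
\end{lemma}

\begin{proof}
Let $S$ and $W$ be the symmetric and the skew-symmetric part of $C$. Since $I-C$
and its transpose are contractions, both $\|Cx\|^2$ and $\|C^Tx\|^2$ are at most
$2\gamma(x)$. Hence $\|S^{1/2}\|\le\sqrt2$ and $\|WS^{-1/2}\|\le\sqrt2$.

The skew-symmetric matrix $S^{-1/2}WS^{-1/2}$ has norm at most $\kappa$. It has a
polar decomposition $UR=RU$ with $U$ orthogonal and $R$ positive semidefinite. Put
\[X:=R^{1/2}S^{1/2},\qquad Y:=R^{1/2}U^TS^{1/2},\qquad E:=S^{1/2}RS^{1/2}.\]
Then $X^TX=Y^TY=E$ and $Y^TX=W=-X^TY$. Moreover, $0\preceq E\preceq\kappa S$ and
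$\|ES^{-1/2}\|=\|S^{1/2}RU\|=\|WS^{-1/2}\|\le\sqrt2$.

\medskip

We generate $W$ by a closed loop in auxiliary coordinates. Let
$p:=\lceil8\kappa\rceil\ge8$ and $\varphi:=2\pi/p$. For $j=0,\ldots,p$, define
\[\omega_j:=\sqrt{\frac{\eta}{p\sin\varphi}}\,\big(\exp(\mathrm ij\varphi)-1\big),
\qquad Z_j:=(\operatorname{Re}\omega_j)Y+(\operatorname{Im}\omega_j)X.\]
With $\lambda_j:=\overline{\omega_j}(\omega_j-\omega_{j-1})$, we have
\[Z_j^T(Z_j-Z_{j-1})=(\operatorname{Re}\lambda_j)E+(\operatorname{Im}\lambda_j)W,\]
where $|\lambda_j|\lesssim\eta/p$ and
$\sum_{j=1}^p\lambda_j=\eta(\tan\frac\pi p+\mathrm i)$. As
$\tan\frac\pi p\le\frac4p\le\frac1{2\kappa}$, the matrix
$S_1:=S-\tan(\frac\pi p)E$ satisfies $S_1\succeq\frac12S$. Set
\[V_j:=Z_j^T(Z_j-Z_{j-1})+\frac\eta pS_1,\qquad M_j:=V_1+\ldots+V_j,\qquad M_0:=0.\]
Then $M_p=\eta C$, and the above bounds give $\|V_jS^{-1/2}\|\lesssim\eta/p$ and
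$\|M_jS^{-1/2}\|\lesssim\eta$.

\medskip

Let $\Omega$ be the symmetric block tridiagonal matrix with $p\times p$ blocks
given by
\[\Omega_{11}:=\frac\eta pS_1-V_1^TV_1,\qquad
\Omega_{jj}:=\frac\eta pS_1,\qquad\Omega_{j,j-1}:=M_j^TV_j\qquad(j\ge2).\]
Multiply every block by $S^{-1/2}$ from both sides. The diagonal blocks are then
bounded below by $(\frac12\eta-O(\eta^2))p^{-1}I$, and the other blocks have norm
$O(\eta^2/p)$. So $\Omega$ is positive definite if $\eta$ is a sufficiently small
absolute constant. Hence there are $Z_1',\ldots,Z_p'\in\R^{p\nu\times\nu}$ with
$(Z_i')^TZ_j'=\Omega_{ij}$. With $Z_0':=0$, they satisfy
\[(Z_j')^T(Z_j'-Z_{j-1}')=\frac\eta pS_1-M_j^TV_j,\quad j=1,\ldots,p.\]
Let $n:=(p+2)\nu$, and consider
\[Q_j:=\begin{pmatrix}I-M_j\\Z_j\\Z_j'\end{pmatrix}\in\R^{n\times\nu},
\quad j=0,\ldots,p.\]
By construction, we have $Q_0x=(x,0,0)$ and
\[Q_j^T(Q_{j-1}-Q_j)
=(I-M_j)^TV_j-Z_j^T(Z_j-Z_{j-1})-\frac\eta pS_1+M_j^TV_j=0.\]
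Thus the orthogonal projector whose kernel is the range of $Q_{j-1}-Q_j$ maps
$Q_{j-1}x$ to $Q_jx$ for every $x\in\R^\nu$.

As the rows of $A$, we list orthonormal bases of these ranges for $j=1,\ldots,p$,
followed by the last $n-\nu$ coordinate vectors. These are at most $(2p+1)\nu$
rows. The cycle maps $\R^n$ into $\R^\nu\times\{0\}$, and it maps $(x,0)$ to
$((I-\eta C)x,0)$. A vector in the kernel of $A$ is fixed by $T_A$, so it has the
form $(x,0)$ with $Cx=0$, and therefore it vanishes.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\ge1$ with the following property. Let $\ell\ge2$,
$N\ge c\ell$ and $m\ge c\ell^2$ be integers, and put
\[\sigma:=\min\{N/\ell,\ m^2/\ell^2\}.\]
Then there exist a matrix $A$ of full column rank with at most $m$ rows and a
vector $b=Ax^*\neq0$ such that $\|T_A^N\|\le\frac12$, while the iteration
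\eqref{method} with window length $\ell$ and $x_0=0$ satisfies
\[\|x_k-x^*\|\ge\exp\Big(-\frac{ck}{\sigma N}\Big)\|x_0-x^*\|
\quad\forall\,k\ge0.\]
\end{theorem}

\begin{proof}
We will first fix a large constant $c_1$, and then $c$. The implied constants
below depend on neither of them. Put
\[q:=\lfloor\ell/2\rfloor,\qquad d:=\frac{c_1}\sigma,\qquad
\theta^2:=\frac{c_1\ell d}N.\]
Then $2q\le\ell\le3q$. Since $\sigma\le N/\ell$, we have $\theta\le d$, and since
$\sigma\ge c$, we have $d\le d_0$ provided that $c\ge c_1/d_0$. We apply
Proposition \ref{prop:base} and Lemma \ref{lem:register}, and then Lemma
\ref{lem:realize} to the matrix $\tilde C$ with $\nu=8q$. The resulting matrix $A$
has
\[O\big(\ell(d^{-1/2}+\ell)\big)=O\big(m/\sqrt{c_1}+m/c\big)\]
rows, which is at most $m$ if $c_1$ and $c$ are large.

\medskip

After one cycle, every error lies in $\R^\nu\times\{0\}$, where $T_A$ acts as
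$(1-\eta)I+\eta\tilde T$. By Lemma \ref{lem:register}b), we have
$\|\tilde T^j\|^2\lesssim N/(c_1(j+1))$. The binomial theorem and convexity give
\begin{align*}
\|T_A^N\|^2
&\le\sum_{j=0}^{N-1}\binom{N-1}j\eta^j(1-\eta)^{N-1-j}\|\tilde T^j\|^2\\
&\lesssim\frac1{c_1}\sum_{j=0}^{N-1}\binom N{j+1}\eta^j(1-\eta)^{N-1-j}
\le\frac1{c_1\eta}.
\end{align*}
Hence $\|T_A^N\|\le\frac12$ if $c_1$ is large.

\medskip

Finally, let $x^*:=-(\tilde e_0,0)$ and $b:=Ax^*$. On the invariant subspace
$\R^\nu\times\{0\}$, we have $I-T_A=\eta\tilde C$, and this matrix has the same
orbits as $\tilde C$. The run from $x_0=0$ therefore has the errors
$(\tilde e_k,0)$. Since
\[\frac{\theta^2}{2q}=\frac{c_1^2\ell}{2q\sigma N}\le\frac{3c_1^2}{2\sigma N},\]
Lemma \ref{lem:register}a) yields the claim when $c\ge\frac32c_1^2$.
\end{proof}

To compare the lower and the upper bound, let $R_\ell(N,m)$ be the supremum of
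$\limsup_k\|x_k-x^*\|^{1/k}$ over all runs of \eqref{method} on consistent systems
of full column rank with at most $m$ rows and $\|T_A^N\|\le\frac12$. For the plain
method, the corresponding factor is at most $2^{-1/N}$.

\begin{corollary}\label{cor:sharp}
We have $R_1(N,m)\le2^{-1/(22N)}$ and $R_\infty(N,m)\le2^{-1/N}$. For
$2\le\ell<\infty$, $N\ge c\ell$ and $m\ge c\ell^2$, we have
\[\frac1{32N\min\{N,m^2\}}\le1-R_\ell(N,m)\le\frac{c\ell^2}{N\min\{N,m^2\}}.\]
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:main} with the inequalities
$\sqrt{1-t}\le1-t/2$, $\exp(-t)\ge1-t$ and $\sigma\ge\min\{N,m^2\}/\ell^2$.
\end{proof}

\begin{remark}
a) If $N\ge c\ell$ and $m\ge\max\{c\ell^2,\sqrt{\ell N}\}$, the slowdown in Theorem
\ref{thm:main} is at least of order $N/\ell$. So a window length $\ell\ge2$ can
guarantee $O(N)$ cycles per halving on all systems with $\|T_A^N\|\le\frac12$ only
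if $\ell=\Omega(N)$.

\medskip

b) Corollary \ref{cor:sharp} is sharp in $N$ and $m$, but it leaves the exact
dependence on $\ell$ open. This dependence can be settled for the variant of
\eqref{method} that discards its memory after every $8\lfloor\ell/2\rfloor$ steps.
By the scaling identity in Lemma \ref{lem:register}a), this variant produces the
same slow runs. On the other hand, let $\ell\le N$. The first $\ell$ steps after a
restart with error $e$ are those of the method with unlimited memory, so they do
at least as well as $\frac12(e+T_A^\ell e)$. Since
$\frac12\|e\|\le\lceil N/\ell\rceil\,\|e-T_A^\ell e\|$, they multiply the squared
error by at most $1-\ell^2/(64N^2)$. Under the assumptions of part a), the worst
case of this variant is thus $\Theta(N^2/\ell)$ cycles per halving, with absolute
constants.

\medskip

c) An $\ell$-orbit of $C$ obeys the same recursion as the residuals of the
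truncated Orthomin method for $C$ that retains $\ell-1$ previous directions, see
\cite{DS}. Hence the examples also show that this method, for every fixed
$\ell\ge2$, can be quadratically slower than Richardson's iteration and than its
own version without memory.

\medskip

d) We have not determined whether the slow runs attract nearby runs. In
particular, our results do not conflict with the gains observed in \cite{Rieger}.
\end{remark}

\end{document}
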